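\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainresult}[theorem]{Main Result}
\newtheorem{maincorollary}[theorem]{Main Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
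\newcommand{\p}{\partial}
\newcommand{\ex}{\mathrm e}
\newcommand{\ed}{\,\mathrm d}
\newcommand{\yt}{y_{\tt t}}

\begin{document}
\title[An obstruction to the stabilization of Navier--Stokes equations]{An obstruction to the stabilization of 2D Navier--Stokes equations by finitely many smooth actuators chosen independently of the target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The incompressible Navier--Stokes equations are considered in a flat two-dimensional torus, or in a convex polygon under Lions boundary conditions. An arbitrary finite family of smooth actuators is given, with compactly supported vorticity in the case of a polygon. For every viscosity, a smooth steady flow, maintained by a suitable smooth force, is constructed which these actuators cannot stabilize. Some arbitrarily small perturbations of this flow grow exponentially until they leave a fixed neighborhood, whatever the control input. The input may be large, rapidly oscillating, and chosen with full knowledge of the data. The result includes the saturating families on the torus, for which the equations are globally approximately controllable. It does not exclude a return to the target after leaving the neighborhood.
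\end{abstract}

\maketitle

\section{Introduction}
Let us consider the controlled Navier--Stokes system
\begin{equation}\label{NS}
\tfrac{\p}{\p t}y-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f+\sum_{j=1}^Mu_j\Phi_j,\qquad \diver y=0,\qquad y(0)=y_0.
\end{equation}
Here $y=y(t,x)\in\R^2$ is the velocity, $p$ is the pressure, $\nu>0$ is the viscosity, and $f$ is a body force. The fields $\Phi_j=\Phi_j(x)$ are the actuators and $u=u(t)\in\R^M$ is the input. The spatial domain $\Omega$ is either a flat two-dimensional torus or a bounded convex polygon. In a polygon, with outward normal $\mathbf n$, we impose the Lions boundary conditions
\[
y\cdot\mathbf n=0\quad\text{and}\quad\curl y\coloneqq\p_1y_2-\p_2y_1=0\quad\text{on }\p\Omega .
\]
We write $H$ for the space of square integrable solenoidal fields, tangent to the boundary if there is one, and $V\coloneqq H\cap W^{1,2}(\Omega)^2$.

\subsection{Actuators independent of the target}
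Rodrigues and Seifu \cite{RS} showed that, in a convex polygon, an explicit linear feedback stabilizes \eqref{NS} globally to any free trajectory $\yt$ whose vorticity is bounded in $W^{1,2}$. Their actuators have locally supported vorticity, and the number they need depends on $\nu$, on the decay rate, and on the size of $\yt$. The actuators also depend on the target, or on its size, in \cite{BarT,BRS,PR}.

For approximate controllability there is no such dependence. By the theory of Agrachev and Sarychev \cite{AS05,AS06}, a few fixed Fourier modes suffice on the torus for every viscosity, because the nonlinearity generates the remaining directions. Buffe, Duca, and Parada \cite{BDP} have recently obtained approximate controllability with eight fixed smooth forces supported in a small disc. Actuators are built once, whereas a control law can be changed. It is therefore natural to ask whether one finite family can stabilize every target, if we are free to choose the control law.

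We use a very weak notion of stabilizability. A steady state $\yt$ of the free dynamics is \emph{stabilizable} by $\Phi_1,\dots,\Phi_M$ if, for every $\varepsilon>0$, there is $\eta>0$ such that
\begin{equation}\label{goal}
|y_0-\yt|_V\le\eta\quad\Longrightarrow\quad\sup_{t\ge0}|y(t)-\yt|_H\le\varepsilon\ \text{ for some }u\in L^1_{\rm loc}([0,\infty),\R^M).
\end{equation}
No convergence, no feedback form, and no bound on $u$ are required.

An uncontrollable unstable mode of the linearization does not rule out \eqref{goal}. For instance, $\dot x=x+a_1a_2$, $\dot a_1=u_1$, $\dot a_2=u_2$ has such a mode, and can be brought to rest with $a_1,a_2$ of size $|x|^{1/2}$. A quadratic term is used to stabilize a partial differential equation in \cite{CRX}. Moreover, for a saturating family the iterated nonlinear interactions span a dense set of directions.

\subsection{The main nonstabilizability result}
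We answer the question in the negative for the following class of actuators.

\begin{assumption}\label{A:act}
Each $\Phi_j$ belongs to $H$ and $\curl\Phi_j\in C_c^\infty(\Omega)$.
\end{assumption}

On the torus this only says that the actuators are smooth and solenoidal. In both geometries, arbitrary forces in $C_c^\infty(\Omega)^2$ are covered after absorbing their gradient part in the pressure.

\begin{mainresult}\label{MR}
Let $\Omega$ be a flat 2D torus, or a bounded convex polygon with Lions boundary conditions. Let $\nu>0$ and let $\Phi_1,\dots,\Phi_M$ satisfy Assumption~\ref{A:act}. For every large enough $\lambda>0$, there exist a solenoidal field $\yt\in C_c^\infty(\Omega)^2$, a field $q\in V$ with $|q|_H=1$, and constants $\varepsilon,C>0$ with the following property.

Let $f\coloneqq-\nu\Delta\yt+(\yt\cdot\nabla)\yt$, so that $\yt$ is a steady state. For all $y_0\in H$, $T>0$, and $u\in L^1((0,T),\R^M)$, if the solution of \eqref{NS} satisfies $|y(t)-\yt|_H\le\varepsilon$ on $[0,T]$, then
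\begin{equation}\label{growth}
|y(T)-\yt|_H\ge C^{-1}\ex^{\lambda T}\bigl((q,y_0-\yt)_H-C|y_0-\yt|_H^2\bigr).
\end{equation}
\end{mainresult}

Taking $y_0=\yt+\eta q$ in \eqref{growth} gives the following.

\begin{maincorollary}\label{MC}
In the setting of Main Result~\ref{MR}, $\yt$ is not stabilizable by $\Phi_1,\dots,\Phi_M$. More precisely, there is $C_1>0$ such that, for all small $\eta>0$ and for every input, the solution issued from $\yt+\eta q$ leaves the $\varepsilon$-neighborhood of $\yt$ in $H$ before time $\lambda^{-1}\log(C_1/\eta)$.
\end{maincorollary}

Assumption~\ref{A:act} holds for the actuators of \cite[Sect.~2.2]{RS} when their reference vorticity, extended by zero, is smooth. For these actuators, no change of feedback law can make their number independent of the target. The assumption also holds for the families on the 2D torus in \cite{AS05,AS06,BDP}. Thus saturation does not imply stabilizability.

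Let us describe the mechanism. The field $q$ is an unstable adjoint eigenfunction orthogonal to the actuators, so the input reaches the coordinate $(q,y-\yt)_H$ only through the nonlinearity. The target contains many small eddies. Any motion produced by the actuators displaces some of them from the force that maintains them, and so changes their Reynolds stress. We arrange the eddies so that the accumulated effect on $(q,y-\yt)_H$ has the same sign for every input. We then show that this effect dominates all interactions of higher order, as long as the state stays near the target.

\subsection{Further literature}
For the linearized system at a steady state, the admissible actuators are characterized by the Fattorini criterion; see \cite{BarT,BadT}. Huang, Huang, Liu, and Zhuo \cite{HHLZ} give sharp lower bounds on the number of actuators that stabilize the 3D equations to rest at a prescribed rate. These bounds assume an estimate that is linear in the initial error, and follow by linearization. Shirikyan \cite{Shi} proved that the Euler equations are not exactly controllable by a finite-dimensional force. We know of no earlier result that excludes, for an arbitrary finite family of smooth actuators of the Navier--Stokes equations, stabilization by unrestricted inputs.

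Our argument belongs to the theory of quadratic obstructions, which has mainly been developed for small-time local controllability. The idea of absorbing higher order terms in a negative Sobolev norm of the input, through Gagliardo--Nirenberg inequalities, is taken from Beauchard and Marbach \cite{BM18,BM20}. See \cite{Mar} for the Burgers equation, \cite{CKN} for a frequency domain analysis of the Korteweg--de Vries equation, and \cite{Ghe} for several inputs. The symmetry condition \eqref{goh} below is a condition of Goh type \cite{Goh}. In our problem the time horizon is unbounded and the actuators are arbitrary, and the main task is to construct a flow at which the obstruction occurs.

The construction starts from an unstable radial vortex, as in \cite{Vis,ABC}. We obtain it by smoothing a piecewise constant vorticity, following the idea in \cite{CFMS}. We give the proof because we need the growth rate to be real and the rest of the spectrum to be under control.

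\subsection{Contents and general notation}
Section~\ref{S:setting} contains the functional setting. In Section~\ref{S:obs} we prove that a frequency condition implies \eqref{growth}. In Section~\ref{S:cells} we construct elementary flows in the plane, and in Section~\ref{S:target} we assemble them into a target satisfying the frequency condition. Section~\ref{S:concl} discusses the scope of the result.

We write $a^\perp\coloneqq(-a_2,a_1)$, $\nabla^\perp\coloneqq(-\p_2,\p_1)$, and $\p_e\coloneqq e\cdot\nabla$. Polar coordinates are $(r,\vartheta)$. Spaces are complexified when needed. The $L^2$ product $(\cdot,\cdot)$, the duality $\langle\cdot,\cdot\rangle$, and all other bilinear maps are extended \emph{bilinearly}. We set
\[
\ell\coloneqq\{s\in\mathbb C\mid\re s=\tfrac12\},
\]
and $\overline\ell\coloneqq\ell\cup\{\infty\}$ is its one-point compactification. The letter $C$ denotes positive constants that may change from line to line.

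\section{Functional setting and admissible actuators}\label{S:setting}
From now on $\nu=1$. The general case is recovered by scaling in Section~\ref{sS:proofMR}.

\subsection{Spaces and operators}
Let $\cO$ be a flat torus, a bounded convex polygon, or $\R^2$. Let $\cC=\cC(\cO)$ be the space of smooth compactly supported solenoidal fields. Its closure in $L^2$ is $H$, and $\Pi$ is the orthogonal projection onto $H$. We have $V=\{v\in H\mid\curl v\in L^2\}$ and $|\nabla v|_{L^2}=|\curl v|_{L^2}$; see \cite[Chs.~3--4]{Gri} for polygons. We set $|v|_V^2\coloneqq|v|_H^2+|\curl v|_{L^2}^2$. The inequality $|v|_{L^4}^2\le C|v|_H|v|_V$ holds with the same constant on all dilates $\Omega_\delta\coloneqq\delta^{-1}\Omega$, $0<\delta\le1$.

Define $A\colon V\to V'$ by $\langle Av,w\rangle\coloneqq(\curl v,\curl w)$. On its domain $\mathrm D(A)=\{v\in V\mid\curl v\in W_0^{1,2}\}$ we have $Av=-\nabla^\perp\curl v$. Further, let
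\begin{gather*}
B(v,w)\coloneqq\Pi\bigl((v\cdot\nabla)w+(w\cdot\nabla)v\bigr)=\Pi\bigl((\curl w)v^\perp+(\curl v)w^\perp\bigr),\\
S(q)\coloneqq\tfrac12(\nabla q+\nabla q^\top),\qquad Q_q(v,w)\coloneqq\int_\cO v\cdot S(q)w\ed x=-\tfrac12\langle B(v,w),q\rangle .
\end{gather*}
Note that $\curl B(v,w)=v\cdot\nabla\curl w+w\cdot\nabla\curl v$. For $y\in\cC$, the linearized operator and its adjoint are
\[
L_y\coloneqq A+B(y,\cdot),\qquad L_y^*q=Aq-2\Pi(S(q)y).
\]
For $\re s>0$, the operator $s+L_y\colon V\to V'$ is Fredholm of index zero. If $y$ is a steady state, the difference $z$ between a controlled solution and $y$ satisfies
\begin{equation}\label{diff}
\dot z+L_yz+\tfrac12B(z,z)=\sum_{j=1}^Mu_j\Phi_j .
\end{equation}
For $z(0)\in H$ and $u\in L^1$, this equation has a unique weak solution in $C([0,T],H)\cap L^2((0,T),V)$.

\subsection{The actuators}
Let $\cD\coloneqq\{\Phi\in H(\Omega)\mid\curl\Phi\in C_c^\infty(\Omega)\}$. Its elements are smooth in $\Omega$. By the formulas above,
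\[
\Pi\,C_c^\infty(\Omega)^2\subset\cD\subset\mathrm D(A),\qquad A\cD\subset\cD,\qquad B(\cD,\cD)\subset\cD .
\]
For $\Phi\in\cD$ we split $B(\Phi,\cdot)=D_\Phi+K_\Phi$, where
\[
D_\Phi v\coloneqq\Pi((\curl v)\Phi^\perp),\qquad K_\Phi v\coloneqq\Pi((\curl\Phi)v^\perp).
\]
Since $\curl K_\Phi v=v\cdot\nabla\curl\Phi$, the operator $K_\Phi$ is bounded from $H$ to $V$. It is skew-symmetric, so it is also bounded from $V'$ to $H$.

\begin{lemma}\label{L:reg}
Every $\Phi\in\cD$ is bounded. If $y\in\cC$ and $q\in V$ satisfy $(1+L_y^*)q=0$, then $|Q_q(\Phi,v)|\le C|v|_{V'}$ for all $v\in V$, with $C=C(\Phi,q)$.
\end{lemma}
\begin{proof}
We have $-2Q_q(\Phi,v)=(\curl v,\Phi^\perp\cdot q)+(K_\Phi v,q)$. For the estimate it thus suffices to show that $\Phi^\perp\cdot q\in W^{2,2}\cap W_0^{1,2}$, because then $\nabla^\perp(\Phi^\perp\cdot q)\in V$. By elliptic regularity $q$ is smooth in $\Omega$, which settles the case of the torus.

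In a polygon write $\Phi=\nabla^\perp\psi_\Phi$ and $q=\nabla^\perp\psi_q$, with stream functions vanishing on $\p\Omega$. Near $\p\Omega$ we have $(1-\Delta)\curl q=0$, and $\psi_\Phi$ and $\psi_q-\curl q$ are harmonic. These three functions vanish on $\p\Omega$, so they are smooth up to the open sides. Consider a corner of opening $\pi/a$, $a>1$. By separation of variables, each of $\psi_\Phi,\psi_q$ is a multiple of $r^a\sin(a\vartheta)$ plus a remainder whose derivatives of order $j$ are $O(r^{\min\{2a,a+2\}-j})$. Hence $\Phi$ is bounded. In $\Phi^\perp\cdot q=-\nabla\psi_\Phi\cdot\nabla^\perp\psi_q$ the product of the two leading terms vanishes. So the second derivatives of $\Phi^\perp\cdot q$ are $O(r^{\min\{3a-2,2a\}-2})$, which is square integrable. Finally, $\Phi^\perp\cdot q=0$ on $\p\Omega$, since both fields are tangent.
\end{proof}

For $\Phi,\Phi'\in\cD$ define a solenoidal field, smooth in $\Omega$, and an operator $\cC\to\cD$ by
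\begin{equation}\label{XR}
\begin{split}
X_{\Phi\wedge\Phi'}&\coloneqq\nabla^\perp(\Phi^\perp\cdot\Phi'),\\
R_{\Phi\wedge\Phi'}b&\coloneqq B(\Phi,B(\Phi',b))-B(\Phi',B(\Phi,b))-B(X_{\Phi\wedge\Phi'},b).
\end{split}
\end{equation}
The next lemma says that this operator gains one derivative.

\begin{lemma}\label{L:comm}
For smooth $\Psi$ supported in a fixed compact subset of $\Omega$, we have $|R_{\Phi\wedge\Phi'}\nabla^\perp\Psi|_H\le C|\Psi|_{L^2}$.
\end{lemma}
\begin{proof}
Let $b=\nabla^\perp\Psi$ and $X=X_{\Phi\wedge\Phi'}$. Write $\equiv$ for equality up to terms that are $O(|\Psi|_{L^2})$ in $H$. We have $K_\Phi b=\Pi(\Psi\nabla\curl\Phi)\equiv0$, and likewise $K_{\Phi'}b\equiv K_Xb\equiv0$. Hence $[K_\Phi,K_{\Phi'}]b\equiv0$.

The field $(\Delta\Psi)\Phi^\perp-\nabla^\perp(\Phi\cdot\nabla\Psi)-\nabla(\Phi^\perp\cdot\nabla\Psi)$ involves only first derivatives of $\Psi$, so its projection is $O(|\Psi|_{L^2})$ in $V'$. With $g\coloneqq\nabla\curl\Phi'$, this gives $K_{\Phi'}D_\Phi b\equiv\Pi((\Phi\cdot\nabla\Psi)g)$. On the other hand,
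\[
D_\Phi K_{\Phi'}b=\Pi((b\cdot g)\Phi^\perp)=\Pi\bigl((\Phi\cdot\nabla\Psi)g-(g\cdot\Phi)\nabla\Psi\bigr)\equiv\Pi((\Phi\cdot\nabla\Psi)g).
\]
Thus $[D_\Phi,K_{\Phi'}]b\equiv0$, and similarly $[D_{\Phi'},K_\Phi]b\equiv0$. Finally,
\[
[D_\Phi,D_{\Phi'}]b=\Pi\bigl((\Phi^\perp\cdot\Phi')\nabla\curl b\bigr)=\Pi((\curl b)X^\perp)=D_Xb.\qedhere
\]
\end{proof}

\section{The quadratic obstruction}\label{S:obs}
\subsection{Main result in frequency formulation}
Let $\cU\coloneqq\linspan\{\Phi_1,\dots,\Phi_M\}\subset\cD$ and
\[
\cF\coloneqq\cU+B(\cU,\cU).
\]
Here $B$ applied to two subspaces denotes the span of its values.

\begin{assumption}\label{A:freq}
The real fields $y\in\cC$ and $q\in V\setminus\{0\}$ satisfy $(1+L_y^*)q=0$ and:
\begin{enumerate}
\item[(A1)] $s+L_y\colon V\to V'$ is bijective for all $s\in\ell$;
\item[(A2)] $q$ is orthogonal in $H$ to $\cF+B(\cF,\cF)+B(\cF,B(\cF,\cF))$;
\item[(A3)] there is $\gamma>0$ such that, for all $s\in\ell$ and all complex $\Phi\in\cF$,
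\[
Q_q(w,\overline w)\ge\gamma|\Phi|_H^2,\qquad\text{where }w\coloneqq s^2(s+L_y)^{-1}\Phi .
\]
\end{enumerate}
\end{assumption}

\begin{theorem}\label{T:obs}
Under Assumption~\ref{A:freq}, there are $\varepsilon,C>0$ such that, for all $T>0$ and all integrable inputs, every solution of \eqref{diff} with $|z|_H\le\varepsilon$ on $[0,T]$ satisfies
\[
(q,z(0))\le C\bigl(|z(0)|_H^2+\ex^{-T}|z(T)|_H\bigr).
\]
\end{theorem}

For a field $g$ on $\Omega$, let $g^\delta\coloneqq g(\delta\,\cdot)$ be its dilation to $\Omega_\delta$.

\begin{theorem}\label{T:target}
Let $\cU\subset\cD(\Omega)$ be finite-dimensional. For every small enough $\delta>0$, there is a pair $(y,q)$ satisfying Assumption~\ref{A:freq} in $\Omega_\delta$ for the space $\cU^\delta$.
\end{theorem}

\subsection{Proof of Main Result~\ref{MR}}\label{sS:proofMR}
Let $\delta\coloneqq(\nu/\lambda)^{1/2}$. If $y$ solves \eqref{NS}, then $\delta\nu^{-1}y(t/\lambda,\delta x)$ solves the system with viscosity one in $\Omega_\delta$, with a rescaled force and a control in $\cU^\delta$. The $H$-norm is multiplied by $\nu^{-1}$. Apply Theorems~\ref{T:target} and~\ref{T:obs} in $\Omega_\delta$, scale back, and normalize $q$.\qed

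\subsection{Proof of Theorem~\ref{T:obs}}
Write $L=L_y$ and $Q=Q_q$, and let $\varepsilon\le1$. Constants do not depend on $\varepsilon$, $T$, or the solution. Let $\|\cdot\|_E$ be the norm of $L^2(\R,\ex^{-t}\ed t;E)$. By the Plancherel theorem, the transform $\widehat z(s)=\int\ex^{-st}z(t)\ed t$ identifies this space with $L^2(\ell;E)$. In particular $\int_{-\infty}^t$, which has symbol $1/s$, is bounded on it.

If $(s+L)v=g$ with $s\in\ell$, then $|v|_V\le C(|g|_{V'}+|v|_H)$ and $|s||v|_{V'}\le|g|_{V'}+C|v|_V$. Using $|v|_H^2\le|v|_V|v|_{V'}$ for large $|s|$, and (A1) for bounded $|s|$, we get
\begin{equation}\label{maxreg}
|v|_V+|s||v|_{V'}\le C|g|_{V'} .
\end{equation}
So $\dot\zeta+L\zeta=g$ has a solution on $\R$ with $\|\zeta\|_V+\|\dot\zeta\|_{V'}\le C\|g\|_{V'}$. This solution need not be causal.

\smallskip\noindent\emph{Step 1: splitting of the state.}
Extend a basis of $\cU$ to a basis $(\Phi_i')$ of $\cF$, and take $\varphi_i\in\cC$ with $(\Phi_i',\varphi_j)=\delta_{ij}$. Let $P\coloneqq\sum_i\langle\cdot,\varphi_i\rangle\Phi_i'$ be the oblique projection onto $\cF$, and let $P_\cU$ be the partial sum that projects onto $\cU$. Extend $z$ to $\R$ by
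\[
z(t)\coloneqq\begin{cases}(1-P)\ex^{t(1+A)}z(0),&t<0,\\ Pz(T)+(1-P)\ex^{(T-t)(1+A)}z(T),&t>T.\end{cases}
\]
Define
\begin{gather*}
a\coloneqq P_\cU z,\qquad c\coloneqq Pz-a,\qquad\rho\coloneqq z-Pz,\qquad h(t)\coloneqq\int_{-\infty}^tPz,\\
\Lambda\coloneqq\|h\|_H+\|\rho\|_V<\infty,\qquad m_0\coloneqq|z(0)|_H+\ex^{-T/2}|z(T)|_H .
\end{gather*}
The operator $P-P_\cU$ annihilates the control, and the $\varphi_i$ are smooth. Hence
\begin{equation}\label{small}
|a|_V+|c|_V+|\dot c|_V+|\rho|_H\le C\varepsilon\quad\text{for }t>0.
\end{equation}
Let $c_i$ be a coordinate of $c$ and $h_i$ the corresponding coordinate of $h$, so that $\dot h_i=c_i$ and $h_i(0)=0$. Then
\[
\int_0^\infty\ex^{-t}c_i^4\ed t=\int_0^\infty\ex^{-t}h_i(c_i-3\dot c_i)c_i^2\ed t\le C\varepsilon\|h\|_H\Bigl(\int_0^\infty\ex^{-t}c_i^4\ed t\Bigr)^{1/2},
\]
and therefore
\begin{equation}\label{GN}
\|B(c,c)\|_{V'}\le C\varepsilon\Lambda .
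\end{equation}

\smallskip\noindent\emph{Step 2: comparison with a linear response.}
Let $N\coloneqq\frac12B(c,c)+B(a+c,\rho)+\frac12B(\rho,\rho)$ for $t>0$, and $N\coloneqq0$ for $t<0$. In the sense of distributions on $\R$,
\[
\dot z+Lz+B(a,c)+N=U+m .
\]
Here $U$ takes values in $\cF$. It consists of $\sum_ju_j\Phi_j-\frac12B(a,a)$ on $(0,T)$ and of a Dirac mass $Pz(0)$ at $t=0$. The function $m$ vanishes on $(0,T)$ and satisfies $\|m\|_{V'}\le Cm_0$.

Let $n\coloneqq B(P_\cU h,c)$. It is continuous, vanishes for $t\le0$, and $\dot n=B(a,c)+B(P_\cU h,\dot c)$. Use \eqref{maxreg} to solve
\[
\dot\zeta+L\zeta=m+Ln+B(P_\cU h,\dot c)-N .
\]
By \eqref{small}, \eqref{GN}, and $|B(\rho,\rho)|_{V'}\le C|\rho|_H|\rho|_V$,
\begin{equation}\label{rem}
\|n\|_V+\|\zeta\|_V+\|\dot\zeta\|_{V'}\le C(\varepsilon\Lambda+m_0).
\end{equation}
Set $d\coloneqq\zeta-n$ and $z_1\coloneqq z-d$. Then $\dot z_1+Lz_1=U$. Thus $\widehat z_1=(s+L)^{-1}\widehat U$ with $\widehat U(s)\in\cF$, and $\Xi\coloneqq|s^{-2}\widehat U|_{L^2(\ell;H)}$ is finite. We have
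\begin{equation}\label{expand}
s^2(s+L)^{-1}\Phi=s\Phi-L\Phi+(s+L)^{-1}L^2\Phi,\qquad\Phi\in\cF .
\end{equation}
Hence $\|(1-P)z_1\|_V+\|\int_{-\infty}^tPz_1\|_H\le C\Xi$. Together with \eqref{rem}, this gives, for small $\varepsilon$,
\begin{equation}\label{Lam}
\Lambda\le C(\Xi+m_0).
\end{equation}

\smallskip\noindent\emph{Step 3: the drift.}
By (A3), $\int_\R\ex^{-t}Q(z_1,z_1)\ed t\ge\frac{\gamma}{2\pi}\Xi^2$. By (A2), $Q(Pz,n)=0$. Therefore
\[
Q(z,z)=Q(z_1,z_1)+2Q(\dot h,\zeta)+2Q(\rho,d)-Q(d,d).
\]
Lemma~\ref{L:reg} allows us to integrate by parts in time:
\[
\Bigl|\int_\R\ex^{-t}Q(\dot h,\zeta)\ed t\Bigr|=\Bigl|\int_\R\ex^{-t}Q(h,\zeta-\dot\zeta)\ed t\Bigr|\le C\Lambda\bigl(\|\zeta\|_V+\|\dot\zeta\|_{V'}\bigr).
\]
From \eqref{rem}, \eqref{Lam}, and the Young inequality we obtain, for small $\varepsilon$,
\[
\int_\R\ex^{-t}Q(z,z)\ed t\ge\tfrac{\gamma}{2\pi}\Xi^2-C(\Xi+m_0)(\varepsilon\Xi+m_0)\ge-Cm_0^2 .
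\]
The part of this integral outside $(0,T)$ is $O(m_0^2)$. Finally, $q\perp\cU$ and $L^*q=-q$ give $\frac{\mathrm d}{\mathrm dt}(q,z)=(q,z)+Q(z,z)$ on $(0,T)$. Hence
\[
(q,z(0))=\ex^{-T}(q,z(T))-\int_0^T\ex^{-t}Q(z,z)\ed t\le C\ex^{-T}|z(T)|_H+Cm_0^2 ,
\]
and the theorem follows since $|z(T)|_H\le1$.\qed

\section{Elementary flows in the plane}\label{S:cells}
The target will consist mostly of small copies of the following objects.

\begin{definition}
A \emph{cell} is a real pair $(Y,q)\in\cC(\R^2)\times V(\R^2)$ with $(1+L_Y^*)q=0$ such that:
\begin{enumerate}
\item[(C1)] $s+L_Y$ is injective for all $s\in\ell$;
\item[(C2)] if $v\in\ker(1+L_Y)$ and $Q_q(W,v)=0$ for all $W\in\cC$, then $v=0$.
\end{enumerate}
With $f_Y\coloneqq-\Delta Y+(Y\cdot\nabla)Y$, its \emph{dipole} and its \emph{response} are
\[
\kappa\coloneqq2\int_{\R^2}S(q)Y\ed x,\qquad\sigma(s)[e]\coloneqq\tfrac12(q,\p_e\p_{\overline e}f_Y)+Q_q(v_e,\overline{v_e}),
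\]
where $e\in\mathbb C^2$, $s\in\overline\ell$, and $v_e\coloneqq(s+L_Y)^{-1}\Pi\p_ef_Y$, with $v_e\coloneqq0$ for $s=\infty$. The trace of the Hermitian form $\sigma(s)$ is denoted by $\tau(s)$.
\end{definition}

Seen from a small cell, an actuator is almost a constant vector $e$. In Section~\ref{S:target}, $\kappa\cdot e$ and $\sigma(s)[e]$ will be the contributions of the cell to (A2) and (A3).

If $(Y,q)$ is a cell, so is $(Y,\theta q)$ for real $\theta\ne0$, with dipole $\theta\kappa$ and response $\theta\sigma$. Its image under an orthogonal matrix $\mathsf O$ is a cell with dipole $\mathsf O\kappa$ and response $\sigma(s)[\mathsf O^\top e]$. If $Z\in\cC$ is small in $L^\infty$, then $s+L_Z$ is coercive for $\re s\ge\frac12$, and $(Z,0)$ is a cell.

To each cell we attach two subspaces $\cW,\cN\subset\cC$, both of dimension $\dim\ker(1+L_Y)$. We choose $\cW$ in duality with $\ker(1+L_Y)$ through $Q_q$, which is possible by (C2). We choose $\cN$ in duality with $\ker(1+L_Y^*)$ through $(\cdot,\cdot)$. Then, for $q'\in V$ and $W\in\cW$,
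\begin{equation}\label{inj}
(1+L_Y^*)q'=2\Pi(S(q)W)\ \text{ and }\ q'\perp\cN\quad\Longrightarrow\quad W=0,\ q'=0 .
\end{equation}

\subsection{Superposition of distant cells}
Let $(Y^j,q^j)$, $1\le j\le J$, be cells. Let $\cO_k$ be either $\R^2$ or $\Omega_{\delta_k}$ with $\delta_k\to0$. Let $p_k^j\in\cO_k$ be the centers of pairwise disjoint discs in $\cO_k$ whose radii tend to infinity. For a tuple $\varphi=(\varphi^j)$ of compactly supported fields, put $[\varphi]_k\coloneqq\sum_j\varphi^j(\cdot-p_k^j)$.

Let $E$ be $H$ or $V$. For $v_k\in E(\cO_k)$ and $v\in E(\R^2)^J$, we write $v_k\rightsquigarrow v$ in $E$ if
\[
\limsup_{k\to\infty}|v_k-[\varphi]_k|_E\to0\quad\text{as }\varphi\in\cC(\R^2)^J\text{ tends to }v\text{ in }E(\R^2)^J .
\]
Since $\cC+\nabla C_c^\infty$ is dense in $L^2(\R^2)^2$, compactly supported $g^j\in L^2$ satisfy
\begin{equation}\label{Pi}
\Pi[g]_k\rightsquigarrow(\Pi g^j)_j\quad\text{in }H .
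\end{equation}

\begin{lemma}\label{L:glue}
Let $y_k=[Y]_k+b_k$, where $b_k\in\cC(\cO_k)$ and $|b_k|_{W^{1,\infty}}\to0$. Write $L_k\coloneqq L_{y_k}$ and $L^j\coloneqq L_{Y^j}$. The following hold for large $k$.
\begin{enumerate}
\item[(i)] The operators $(s+L_k)^{-1}\colon V'\to V$ and $s(s+L_k)^{-1}\colon H\to H$ exist and are bounded uniformly in $k$ and $s\in\ell$.
\item[(ii)] Let $g_k\rightsquigarrow g$ in $H$, let $s_k\in\ell$ tend to $s\in\overline\ell$, and let $v_k\coloneqq(s_k+L_k)^{-1}g_k$. Then $v_k\rightsquigarrow((s+L^j)^{-1}g^j)_j$ in $V$ and $s_kv_k\rightsquigarrow(s(s+L^j)^{-1}g^j)_j$ in $H$. For $s=\infty$ these limits are read as $0$ and $g$.
\item[(iii)] Let $\widetilde q_k\rightsquigarrow(q^j)_j$ in $V$ be real. Then $\epsilon_k\coloneqq|(1+L_k^*)\widetilde q_k|_{V'}\to0$. There are real $W_k\in\prod_j\cW^j$ and $q_k\in V$ with
\[
(1+L^*_{y_k+[W_k]_k})q_k=0,\qquad|W_k|+|q_k-\widetilde q_k|_V\le C\epsilon_k ,
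\]
which depend continuously on $(b_k,\widetilde q_k)$. If $\cO_k=\R^2$, then $(y_k+[W_k]_k,q_k)$ is a cell.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that, along a subsequence, $|v_k|_V=1$ and $(s_k+L_k)v_k\to0$ in $V'$, with $s_k\to s\in\overline\ell$. If $s=\infty$, then $v_k\to0$ in $V'$, hence in $H$. Otherwise every local weak limit of $v_k(\cdot+p_k^j)$ lies in $\ker(s+L^j)=\{0\}$. In both cases $v_k\to0$ in $L^2$ on the support of $[Y]_k$, so $B(y_k,v_k)\to0$ in $V'$. This contradicts $\re\langle(s_k+A)v_k,\overline{v_k}\rangle\ge\frac12$. The index is zero, so the first bound follows. The second follows from the first, since $B(y_k,\cdot)\colon V\to H$ and $s(s+A)^{-1}\colon H\to H$ are uniformly bounded.

(ii) By \eqref{Pi}, $L_k[\varphi]_k\rightsquigarrow(L^j\varphi^j)_j$ in $H$ for $\varphi\in\cC^J$. If $s$ is finite, approximate $(s+L^j)^{-1}g^j$ in $W^{2,2}$ by $\varphi^j$, and apply (i) to $v_k-[\varphi]_k$. If $s=\infty$, approximate $g$ by $\varphi$, and use (i) and $s_k(s_k+L_k)^{-1}[\varphi]_k=[\varphi]_k-(s_k+L_k)^{-1}L_k[\varphi]_k$.

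(iii) Approximating $q^j$ in $W^{2,2}$ by elements of $\cC$ and using \eqref{Pi} gives $\epsilon_k\to0$. Consider the map
\[
(q',W)\mapsto\Bigl((1+L^*_{y_k+[W]_k})(\widetilde q_k+q'),\ (q',[\,\cdot\,]_k)\Bigr)
\]
from $V\times\prod_j\cW^j$ to $V'\times(\prod_j\cN^j)'$. It is quadratic, with uniformly bounded second derivative. Its derivative at zero is Fredholm of index zero.

This derivative is bounded below uniformly in $k$. Otherwise there are unit vectors $(q_k',W_k')$ whose images tend to zero. By \eqref{inj}, $W_k'\to0$ and the local weak limits of $q_k'(\cdot+p_k^j)$ vanish. By compactness $\Pi(S(q_k')y_k)\to0$ in $V'$. Hence $(1+A)q_k'\to0$ in $V'$, a contradiction.

The contraction principle now gives a zero of the map, of norm at most $C\epsilon_k$. It is unique in a fixed ball and continuous in the data. If $\cO_k=\R^2$, the corrected pair satisfies (C1) by (i). It satisfies (C2) because the derivative of the map is still surjective at this zero.
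\end{proof}

In particular, by (ii), the map $s\mapsto v_e$ is continuous from $\overline\ell$ to $V$.

\subsection{An unstable vortex with a real growth rate}

\begin{lemma}\label{L:core}
There is a cell with $Y=\Theta(r)x^\perp$ and $q=\re\nabla^\perp(\psi(r)\ex^{-2i\vartheta})\ne0$.
\end{lemma}
\begin{proof}
We call $s$, with $\re s>0$, a \emph{rate} of an operator if $-s$ is one of its eigenvalues.

\emph{Step 1: the inviscid problem.}
Take $0\le\varrho\in C_c^\infty(-1,1)$ with integral one, a small $\epsilon>0$, and a parameter $t$ near $\frac12$. Let $w=\curl Y$ be the compactly supported radial function with
\[
w'(r)=-\sum_{j=1}^3\frac{d_j}{\epsilon}\varrho\Bigl(\frac{r-r_j}{\epsilon}\Bigr),\qquad(r_1,r_2,r_3)=(\tfrac12,1,\tfrac1\epsilon),\quad d_1=1,\quad d_2=-t .
\]
The number $d_3=O(\epsilon^2)$, which is nonzero, is chosen so that $\int w\ed x=0$. Then $Y\in\cC$, $Y$ is affine in $t$, and $\Theta$ is constant near the origin.

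The operator $B(Y,\cdot)$ preserves each angular mode $H_m\coloneqq\{\nabla^\perp(\psi(r)\ex^{im\vartheta})\}\cap H$, and vanishes on $H_0$. By conjugation it suffices to consider $m\ge1$. On $H_m$ it equals $\mathsf J_m+\mathsf K_m$, where
\[
\mathsf J_mv=\Pi(im\Theta v+2\Theta v^\perp),\qquad\mathsf K_mv=\Pi((v\cdot\nabla\Theta)x^\perp).
\]
The operator $\mathsf J_m$ is bounded and skew-adjoint. The operator $\mathsf K_m$ is compact, since $v\cdot\nabla\Theta=-imr^{-1}\Theta'\psi\ex^{im\vartheta}$.

For $\curl v=\omega(r)\ex^{im\vartheta}$, the eigenvalue equation reads
\[
(s+im\Theta)\omega=im\frac{w'}{r}\psi,\qquad\psi(r)=-\frac1{2m}\int_0^\infty\Bigl(\frac{\min\{r,r'\}}{\max\{r,r'\}}\Bigr)^m\omega(r')r'\ed r' .
\]
For $\re s>0$ the factor $s+im\Theta$ does not vanish. So eigenvectors, and by induction generalized eigenvectors, have the form $\omega=w'h/r$. The rates are thus, with their algebraic multiplicities, the eigenvalues of $-\frac i2\cM_m$ in $\re s>0$, where
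\[
\cM_mh(r)\coloneqq2m\Theta(r)h(r)+\int_0^\infty\Bigl(\frac{\min\{r,r'\}}{\max\{r,r'\}}\Bigr)^mw'(r')h(r')\ed r' .
\]
Through $h\mapsto(h(r_j+\epsilon\,\cdot))_j$, we regard $\cM_m$ as an operator on $L^2(\varrho)^3$. For real $t$ its diagonal blocks are self-adjoint, and the other blocks are $O((2/3)^m)$. Hence all rates satisfy $\re s\le C(2/3)^m$, uniformly for small $\epsilon$.

For fixed $m$, $\cM_m$ converges in norm as $\epsilon\to0$. On functions with zero mean the limit is diagonal, and real for real $t$. On constants it is the direct sum of $0$ and
\[
\begin{pmatrix}m(1-t)-1&2^{-m}t\\-2^{-m}&m(\frac14-t)+t\end{pmatrix}.
\]
At $t=\frac12$ the discriminant of this matrix is $\frac9{16}(m-2)^2-2\cdot4^{-m}$, which is positive unless $m=2$. For $m=2$ we get one simple rate $s_0(t)$, holomorphic near $t=\frac12$, with
\[
s_0(\tfrac12)=s_*\coloneqq\tfrac1{8\sqrt2},\qquad\im s_0(t)=\tfrac34(t-\tfrac12)\quad\text{for real }t .
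\]
Fix a small interval $I$ around $\frac12$. For small $\epsilon$ and $t\in I$, the only rates of $B(Y,\cdot)$ with $\re s\ge s_*/5$ are a simple one in $H_2$, close to $s_0(t)$, and its conjugate in $H_{-2}$.

\emph{Step 2: viscosity.}
Fix such an $\epsilon$, and consider $\mu A+B(Y,\cdot)$ with $\mu>0$ small. Test the vorticity equation of an eigenvector $v\in H_m$, $m\ge2$, with $\curl\overline v$. This gives
\[
\re s\,|\curl v|_{L^2}\le|v\cdot\nabla w|_{L^2}\le C|v/r|_{L^2}\le\tfrac{C}{m-1}|\curl v|_{L^2}.
\]
So only finitely many $m$, independent of $\mu$, can carry rates with $\re s\ge s_*/4$. For each of them the rates lie in a bounded set independent of $\mu$. They are the characteristic values of $1+(s+\mu A+\mathsf J_m)^{-1}\mathsf K_m$. As $\mu\to0$, the resolvent in this formula stays bounded and converges strongly. Since $\mathsf K_m$ is compact, the product converges in norm, locally uniformly in $(s,t)$. For $m=2$ and $s$ near $s_*$, this also holds for complex $t$ near $\frac12$.

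The number of characteristic values inside a contour, counted with multiplicity, is stable under perturbations that are small in norm \cite{GS}. Thus the conclusion of Step~1 holds for $\mu A+B(Y,\cdot)$ in $\re s\ge s_*/4$. The simple rate $s(t)$ in $H_2$ is holomorphic, and is uniformly close to $s_0(t)$ on a fixed complex neighborhood of $\frac12$ if first $\epsilon$ and then $\mu$ are small. Hence there is $t\in I$ such that $s(t)$ is real, $s(t)>s_*/2$, and $\im s'(t)\ne0$.

\emph{Step 3: normalization.}
Replacing $Y$ by $Y/\mu$ makes the viscosity equal to one. The dilation $Y\mapsto aY(a\,\cdot)$ multiplies all rates by $a^2$, and we use it to make the real rate equal to $1$. Then (C1) holds.

Take $v_+\in H_2\cap\ker(1+L_Y)$ and $q_-\in H_{-2}\cap\ker(1+L_Y^*)$ with $(v_+,q_-)=1$, and put $q\coloneqq2\re q_-$. The derivative of the rate in the direction of a circular field $W$ is $-\langle B(W,v_+),q_-\rangle=2Q_q(W,v_+)$. It equals $2$ for the generator of dilations, and it is not real for $W=\p_tY$. A real element of $\ker(1+L_Y)$ has the form $\re(\zeta v_+)$. If $Q_q(W,\cdot)$ vanishes on it for these two fields, then $\zeta=0$. This proves (C2).
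\end{proof}

\subsection{A cell with nonzero dipole}
Let $\Gamma_s$ be the standard fundamental solution of $s-\Delta$ in $\R^2$, with $\Gamma_0=-\frac1{2\pi}\log|x|$. The operator $(s+A)^{-1}\Pi$ is the convolution with
\begin{equation}\label{G}
G_s=\Gamma_s\,\mathrm{Id}+s^{-1}\nabla^2(\Gamma_0-\Gamma_s),\qquad|\nabla^jG_s(x)|\le C_j|x|^{-2-j}\quad\text{for }|x|\ge1,\ \re s\ge\tfrac12 .
\end{equation}
In particular, if $g$ has compact support, then outside a disc
\begin{equation}\label{tail}
G_1*g=\nabla h+O(|x|^{-1/2}\ex^{-|x|}).
\end{equation}
Here $h$ is harmonic and vanishes at infinity, and the remainder satisfies the same bound after differentiation. For a cell, $q=G_1*(2S(q)Y)$.

\begin{lemma}\label{L:dipole}
There is a cell with $\kappa\ne0$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $U$ be a smooth real solenoidal field on $\R^2$, possibly unbounded. Suppose that $Q_q(Y,U)=0$ for all cells. We claim that, for every cell, there is $v\in V$ with
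\begin{equation}\label{crit}
(1+L_Y)v=-B(Y,U)\quad\text{and}\quad\curl\bigl(S(q)(U+v)\bigr)=0\ \text{ in }\R^2 .
\end{equation}
Let $(W,q')\in\cC\times V$ satisfy $(1+L_Y^*)q'=2\Pi(S(q)W)$. By Lemma~\ref{L:glue}(iii) with $J=1$, there are cells $(Y+tW,q+tq')+O(t^2)$ for small $t$. Hence
\[
2Q_q(W,U)=\langle B(Y,U),q'\rangle .
\]
Taking $W=0$ shows that $B(Y,U)$ annihilates $\ker(1+L_Y^*)$. So the first equation in \eqref{crit} has a solution $v$, and the last identity becomes $Q_q(W,U+v)=0$. It holds whenever $Q_q(W,\cdot)$ vanishes on the finite-dimensional space $\ker(1+L_Y)$, because this is the condition for $q'$ to exist. After adding an element of this kernel to $v$, it holds for all $W\in\cC$. This proves the claim. Note that $v$ has the form \eqref{tail}.

\emph{Step 2.} For unit vectors $e\in\R^2$ put $U_e\coloneqq\nabla^\perp\ex^{e\cdot x}$. We show that $Q_q(Y,U_e)\ne0$ for some cell and some $e$. With $g\coloneqq2S(q)Y$, we have
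\begin{equation}\label{pattern}
\curl q=\Gamma_1*\curl g,\qquad\int\ex^{e\cdot x}\curl g\ed x=-2Q_q(Y,U_e).
\end{equation}
Suppose the contrary, and take the cell of Lemma~\ref{L:core}. Then $\curl g$ is orthogonal to all functions $I_m(r)\ex^{im\vartheta}$, where $I_m$ are the modified Bessel functions. By the addition formula for $\Gamma_1$, $\curl q=0$ outside a disc. Thus $q=\nabla h$ there.

The function $h$ is not zero. Otherwise $\psi$ would vanish for large $r$, and hence everywhere, since it solves a regular fourth order linear equation on $r>0$. So there are an integer $k$ and a symmetric matrix $S_\infty\ne0$ such that, at the points $(r,0)$, we have $S(q)=r^{-k}S_\infty+O(r^{-k-1})$ and $\nabla S(q)=O(r^{-k-1})$. Choose $e$ with positive first coordinate and $e^\perp\cdot S_\infty e^\perp\ne0$. Then
\[
\curl(S(q)U_e)=\ex^{e\cdot x}\bigl(e^\perp\cdot S(q)e^\perp+O(|\nabla S(q)|)\bigr)
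\]
is unbounded along these points, whereas $\curl(S(q)v)$ is bounded. This contradicts \eqref{crit}.

\emph{Step 3.} Fix a cell and a vector $e$ with $Q_q(Y,U_e)\ne0$. By \eqref{pattern} and the asymptotics of $\Gamma_1$,
\[
\curl(S(q)e)(re)=\tfrac12(\p_e\curl q)(re)=(c_0+o(1))r^{-1/2}\ex^{-r},\qquad c_0\ne0 .
\]
If all dipoles vanish, then \eqref{crit} holds with the constant field $U=e$. By \eqref{tail},
\[
\curl(S(q)v)(re)=a(r)+O(r^{-3/2}\ex^{-r}),
\]
where $a$ comes from the two harmonic parts and is a convergent power series in $1/r$. The two displayed quantities add up to zero. Hence $a$ is exponentially small, and so $a=0$. Then $c_0=0$, a contradiction.
\end{proof}

\subsection{A positive response at all frequencies}
We now place a weak eddy in the far field of a cell with nonzero dipole.

\begin{lemma}\label{L:pos}
Let $(Y,q)$ be a cell with $\kappa\ne0$ and trace $\tau$. There is a cell whose trace $\tau^+$ satisfies $\min_{\overline\ell}(\tau^+-\tau)>0$.
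\end{lemma}
\begin{proof}
\emph{Step 1: the new cell.}
By \eqref{G}, $S(q)=\nabla^2(\kappa\cdot\nabla\Gamma_0)+O(|x|^{-4})$ at infinity. The matrix $S_0\coloneqq\nabla^2(\kappa\cdot\nabla\Gamma_0)(1,0)$ is symmetric, traceless, and nonzero. Let $p\coloneqq(D,0)$ with $D\to\infty$, and write $g_p\coloneqq g(\cdot-p)$.

Fix a small $Z\in\cC$ with $Z(-x)=-Z(x)$, and put $\chi\coloneqq(1+L_Z^*)^{-1}\Pi(2S_0Z)$. By \eqref{G}, $S(\chi)=O(|x|^{-3})$. Thus, in $H$,
\[
(1+L^*_{Y+Z_p})(q+D^{-3}\chi_p)=-2\Pi\bigl((S(q)-D^{-3}S_0)Z_p+D^{-3}S(\chi_p)Y\bigr)=O(D^{-4}).
\]
Lemma~\ref{L:glue}(iii), applied to $(Y,q)$ and $(Z,0)$, gives cells
\[
Y_D=Y+Z_p+O(D^{-4}),\qquad q_D=q+D^{-3}\chi_p+O(D^{-4}),
\]
with errors in $\cW$ and in $V$, respectively. Let $\tau_D$ be their traces.

\emph{Step 2: the limit $D\to\infty$.}
Let $w_i\coloneqq(s+L_Z)^{-1}\Pi\p_if_Z$. We claim that, uniformly in $s\in\ell$,
\begin{equation}\label{tauZ}
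D^3(\tau_D-\tau)\to\tau_Z\coloneqq\tfrac12(\chi,\Delta f_Z)+\sum_{i=1}^2\int w_i\cdot(S_0+S(\chi))\overline{w_i}\ed x .
\end{equation}
Since $\Delta q=O(|x|^{-4})$, we have
\[
(q_D,\Delta f_{Y_D})=(q,\Delta f_Y)+D^{-3}(\chi,\Delta f_Z)+o(D^{-3}).
\]
For the other terms, fix $i$ and write $w=w_i$ and $v=(s+L_Y)^{-1}\Pi\p_if_Y$. Let $v_D$ be the analogue of $v$ for $Y_D$. As $s$ varies, $v$ and $w$ stay in compact subsets of $V$. All estimates below are uniform in $s$.

We have $v=G_s*(\p_if_Y-\diver(Y\otimes v+v\otimes Y))$, so $v=O(|x|^{-3})$. In the same formula for $w$, the field $w$ is even. So $f_Z$ and $Z\otimes w$ are odd and have zero mean, which gives $w=O(|x|^{-4})$. The remainder $\rho\coloneqq v_D-v-w_p$ therefore satisfies
\[
(s+L_{Y_D})\rho=-B(Z_p,v)+O(D^{-4})\quad\text{in }V' .
\]
By Lemma~\ref{L:glue}(i), $D^3\rho$ is bounded in $V$. Consider a weak limit along a sequence with $s\to s_\infty\in\overline\ell$. It lies in $\ker(s_\infty+L_Y)=\{0\}$ if $s_\infty$ is finite, and it is zero if $s_\infty=\infty$. Hence $D^3\rho\rightharpoonup0$, and
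\[
Q_q(v+\rho,\overline{v+\rho})=Q_q(v,\overline v)+o(D^{-3}).
\]

Next, $D^3S(q)(\cdot+p)\,w\to S_0w$ in $L^2$. Indeed, where $|x+p|\le D/2$ we have $w=O(D^{-4})$. Elsewhere $D^3S(q)(x+p)$ is bounded, and it tends to $S_0$ locally uniformly. Since $(v+\rho)(\cdot+p)\rightharpoonup0$, it follows that
\[
Q_q(v+\rho,\overline{w_p})=o(D^{-3}),\qquad Q_q(w_p,\overline{w_p})=D^{-3}\int w\cdot S_0\overline w\ed x+o(D^{-3}).
\]
Finally, $Q_{q_D-q}(v_D,\overline{v_D})=D^{-3}Q_\chi(w,\overline w)+o(D^{-3})$. Adding these relations proves \eqref{tauZ}.

\emph{Step 3: choice of the eddy.}
Let $b$ be a unit eigenvector of $S_0$ with eigenvalue $\mu>0$. Let $\Psi\in C_c^\infty(\R^2)$ be radial and nonzero. Take $Z=\eta Z_1$, with $Z_1\coloneqq\nabla^\perp\p_b^2\Psi$ and $\eta$ small. In $V$, uniformly in $s$,
\[
\chi=2\eta(1-\Delta)^{-1}\Pi(S_0Z_1)+O(\eta^2),\qquad w_i=-\eta(s-\Delta)^{-1}\Delta\p_iZ_1+O(\eta^2).
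\]
In terms of the unitary Fourier transform in $x$,
\[
\tau_Z(s)=\eta^2\int_{\R^2}\bigl(S_0\widehat Z_1\cdot\overline{\widehat Z_1}\bigr)\Bigl(\frac{|k|^6}{|s+|k|^2|^2}-\frac{|k|^4}{1+|k|^2}\Bigr)\ed k+O(\eta^3).
\]
On $\ell$ we have $|s+|k|^2|^2=|s|^2+|k|^2+|k|^4$. If $\vartheta$ is the angle between $k$ and $b$, then $S_0\widehat Z_1\cdot\overline{\widehat Z_1}=-\mu|k|^6|\widehat\Psi|^2\cos2\vartheta\cos^4\vartheta$. Since $\int_0^{2\pi}\cos2\vartheta\cos^4\vartheta\ed\vartheta=\frac\pi2$,
\[
\tau_Z(s)=\frac{\pi\mu\eta^2}{2}\int_0^\infty\frac{r^{11}|\widehat\Psi(r)|^2}{1+r^2}\,\frac{|s|^2}{|s+r^2|^2}\ed r+O(\eta^3).
\]
Moreover, $|s|/|s+r^2|\ge(1+2r^2)^{-1}$. Hence $\inf_\ell\tau_Z>0$ for small $\eta$. Fix such an $\eta$, and then take $D$ large.
\end{proof}

\begin{lemma}\label{L:cluster}
There are cells $(Y^l,q^l)$ and affine functions $\theta_l\colon\R^2\to\R$, $1\le l\le16$, and constants $\xi_*,\gamma_*>0$, with the following property. For $|\xi|\le\xi_*$, we have $|\theta_l(\xi)|\ge\frac12$ and
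\[
\sum_l\theta_l(\xi)\kappa^l=\xi,\qquad\sum_l\theta_l(\xi)\sigma^l(s)[e]\ge\gamma_*|e|^2\quad\text{for all }s\in\overline\ell,\ e\in\mathbb C^2 .
\]
\end{lemma}
\begin{proof}
Let $\mathsf O$ range over the eight symmetries of a square. Then $\sum_{\mathsf O}\mathsf O\mathsf M\mathsf O^\top=4(\operatorname{tr}\mathsf M)\mathrm{Id}$ for every complex $2\times2$ matrix $\mathsf M$. Start from the cell of Lemma~\ref{L:dipole}, with dipole $\kappa$. Take its eight images, with weights $-1+(\mathsf O\kappa\cdot\xi)/(4|\kappa|^2)$. Take also the eight images of the cell of Lemma~\ref{L:pos}, with weights $1$. The weighted dipoles add up to $\xi$. In the sum of the responses, the terms containing $\xi$ cancel between $\mathsf O$ and $-\mathsf O$. What remains is $4(\tau^+-\tau)|e|^2$. We may take $\xi_*=2|\kappa|$.
\end{proof}

\section{Construction of the target}\label{S:target}
This section contains the proof of Theorem~\ref{T:target}. We place the sixteen cells of Lemma~\ref{L:cluster} near each of finitely many points, and add a small slowly varying flow. The parameters are chosen so that (A2) holds exactly, together with the symmetry
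\begin{equation}\label{goh}
Q_q(\Phi^\delta,L_y\Phi'^\delta)=Q_q(\Phi'^\delta,L_y\Phi^\delta)\quad\text{for all }\Phi,\Phi'\in\cF .
\end{equation}
Without \eqref{goh}, the form in (A3) would contain a term proportional to $\im s$.

\subsection{Choice of the points}
Extend the objects in \eqref{XR}, and
\[
c_{\Phi\wedge\Phi'}\coloneqq B(\Phi,A\Phi')-B(\Phi',A\Phi)\in\cD ,
\]
linearly to $\varpi$ in the exterior square $\bigwedge^2\cF$. Let
\[
\cP_1\coloneqq\{\varpi\mid X_\varpi\in\cD\},\qquad\cP_0\coloneqq\{\varpi\in\cP_1\mid R_\varpi\text{ has finite rank}\}.
\]
Let $\varpi_1,\dots,\varpi_d$ be a basis of a complement of $\cP_0$ in $\cP_1$. Let $\cP_2$ be a complement of $\cP_1$ in $\bigwedge^2\cF$; it is trivial on the torus. Let $\cG\subset\cD$ be the finite-dimensional space spanned by
\begin{itemize}
\item $\cF+B(\cF,\cF)+B(\cF,B(\cF,\cF))$;
\item the fields $X_\varpi$, $AX_\varpi$, and $c_\varpi$, for $\varpi\in\cP_1$;
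\item the ranges of $R_\varpi$, for $\varpi\in\cP_0$.
\end{itemize}
List a basis of $\cG$, followed by the fields $X_\varpi$ for $\varpi$ in a basis of $\cP_2$, as $g_1,\dots,g_N$. These fields are linearly independent, by the definition of $\cP_1$.

The next lemma is a standard fact on locally linearly dependent operators, which goes back to Amitsur; see \cite{BS}.

\begin{lemma}\label{L:ami}
There are $b_1,\dots,b_d\in\cC(\Omega)$ such that the fields $g_1,\dots,g_N$ and $R_{\varpi_k}b_l$, $1\le k,l\le d$, are linearly independent.
\end{lemma}
\begin{proof}
No nontrivial combination of the $R_{\varpi_k}$ has finite rank. Let $\mathcal R$ be their span, and let $E$ be any finite-dimensional space of fields. Choose $b\in\cC$ maximizing the rank of the map $R\mapsto Rb$ modulo $E$ on $\mathcal R$. Suppose that $R_0b\in E$ with $R_0\ne0$. Take $b'$ with $R_0b'\notin E+\mathcal Rb$. Then the rank at $b+tb'$ is larger for small $t\ne0$, a contradiction. So the map is injective. Apply this $d$ times, starting with $E=\linspan\{g_k\}$ and adding $\mathcal Rb$ to $E$ each time.
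\end{proof}

The fields in Lemma~\ref{L:ami} are continuous in $\Omega$. Choose distinct points $x_1,\dots,x_n\in\Omega$ such that no nonzero element of their span vanishes at all these points. For $\xi\in(\R^2)^n$, put $\xi(g)\coloneqq\sum_i\xi_i\cdot g(x_i)$. Every linear functional on the span has this form. So, for small $\alpha_*>0$, there is an affine map $\alpha\mapsto\xi^\alpha$ on $[-\alpha_*,\alpha_*]^N$ with
\begin{equation}\label{xi}
|\xi_i^\alpha|\le\xi_*,\qquad\xi^\alpha(g_k)=\alpha_k,\qquad\xi^\alpha(R_{\varpi_k}b_l)=\alpha_*\delta_{kl}.
\end{equation}

\subsection{The exact constraints}
Let $\alpha\in[-\alpha_*,\alpha_*]^N$ and $\beta\in[-\beta_*,\beta_*]^d$, where $\beta_*$ is fixed below, and put $b\coloneqq\sum_l\beta_lb_l$. For $j=(i,l)$, place the cell $(Y^l,\theta_l(\xi_i^\alpha)q^l)$ at
\[
p^j\coloneqq\delta^{-1}x_i+\delta^{-1/2}(l,0)\in\Omega_\delta .
\]
We apply Lemma~\ref{L:glue}(iii) with the additional flow $\delta b^\delta$ and with $\widetilde q=\sum_j\theta_l(\xi_i^\alpha)\varphi_\delta^l(\cdot-p^j)$. Here $\varphi_\delta^l\in\cC$ tends to $q^l$ in $V$, with slowly growing support. The spaces $\cW^j,\cN^j$ can be taken independent of the weights, and the lemma applies along every convergent sequence of parameters. So its conclusions are uniform in $(\alpha,\beta)$.

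For small $\delta$ we obtain a pair $(y,q)$ in $\Omega_\delta$, continuous in $(\alpha,\beta)$, with $(1+L_y^*)q=0$ and
\[
y=\widetilde b^{\,\delta}+\delta b^\delta,\qquad\widetilde b^{\,\delta}=\sum_j(Y^l+W^j)(\cdot-p^j),\qquad W^j\to0,\qquad|q-\widetilde q|_V\to0 .
\]
In particular $q\ne0$, and (A1) holds by Lemma~\ref{L:glue}(i). We shall use the scaling relations
\[
B(g^\delta,g'^\delta)=\delta B(g,g')^\delta,\qquad Ag^\delta=\delta^2(Ag)^\delta,\qquad|g^\delta|_H=\delta^{-1}|g|_H .
\]

By Lemma~\ref{L:cluster}, $2Q_q(g^\delta,\widetilde b^{\,\delta})\to\xi^\alpha(g)$ for every field $g$ that is continuous in $\Omega$. For $g\in\cD$, testing the eigenvalue equation with $g^\delta$ thus gives
\begin{equation}\label{lin}
(q,g^\delta)=2Q_q(g^\delta,\widetilde b^{\,\delta})-\delta^2\bigl(q,(Ag+B(b,g))^\delta\bigr)=\xi^\alpha(g)+o(1).
\end{equation}

Let $\Sigma(\Phi\wedge\Phi')\coloneqq\bigl(q,B(\Phi^\delta,L_y\Phi'^\delta)-B(\Phi'^\delta,L_y\Phi^\delta)\bigr)$. Condition \eqref{goh} says that $\Sigma=0$. By \eqref{XR},
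\begin{equation}\label{Sigma}
\begin{split}
\Sigma(\varpi)&=\delta\,(q,B(X_\varpi^\delta,y))+\delta^3(q,c_\varpi^\delta)+\delta^3\Sigma_1(\varpi),\\
\Sigma_1(\varpi)&\coloneqq(q,(R_\varpi b)^\delta)+\delta^{-1}(q,(R_\varpi\widetilde b)^\delta).
\end{split}
\end{equation}
In $\Omega$, the stream function of $\widetilde b$ is $O(\delta)$ and is supported in a set of area $O(\delta^2)$. By Lemma~\ref{L:comm}, $|R_\varpi\widetilde b|_H\le C\delta^2$. So the last term of $\Sigma_1(\varpi)$ is at most $C|q|_H$ in modulus. Hence there is $K$, \emph{independent of $\beta_*$}, such that, by \eqref{xi} and \eqref{lin},
\begin{equation}\label{E1}
|\Sigma_1(\varpi_k)-\alpha_*\beta_k|\le K+o(1),\qquad1\le k\le d .
\end{equation}
We fix $\beta_*\coloneqq(K+1)/\alpha_*$.

Next, for every $\varpi$,
\[
(q,B(X_\varpi^\delta,y))=-2Q_q(X_\varpi^\delta,\widetilde b^{\,\delta})+\delta^2(q,B(X_\varpi,b)^\delta)=-\xi^\alpha(X_\varpi)+o(1).
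\]
Define $E_k\coloneqq(q,g_k^\delta)$ if $g_k\in\cG$, and $E_k\coloneqq-\delta^{-1}\Sigma(\varpi)$ if $g_k=X_\varpi$ with $\varpi\in\cP_2$. In both cases
\begin{equation}\label{E2}
E_k=\alpha_k+o(1),\qquad1\le k\le N .
\end{equation}
The errors in \eqref{E1} and \eqref{E2} are uniform in $(\alpha,\beta)$. For small $\delta$, each of the continuous functions $E_k$ and $\Sigma_1(\varpi_k)$ thus has opposite signs on the corresponding pair of faces of the parameter box. By the Poincar\'e--Miranda theorem, they have a common zero. We fix $(\alpha,\beta)$ at such a zero.

Now $q\perp\cG^\delta$, which gives (A2), and $\Sigma=0$ on $\cP_2$. For $\varpi\in\cP_1$ we have $(q,c_\varpi^\delta)=0$ and, by the eigenvalue equation,
\[
(q,B(X_\varpi^\delta,y))=-(q,X_\varpi^\delta)-\delta^2(q,(AX_\varpi)^\delta)=0 .
\]
So $\Sigma=\delta^3\Sigma_1$ on $\cP_1$. The functional $\Sigma_1$ vanishes at each $\varpi_k$ by the choice of the parameters. It vanishes on $\cP_0$ because the ranges of those operators lie in $\cG$. This proves \eqref{goh}.

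\subsection{Coercivity}
It remains to prove (A3). Write $L=L_y$ and $Q=Q_q$. For complex $\Phi\in\cF$ and $s\in\ell$, set $g\coloneqq L\Phi^\delta$ and $v\coloneqq(s+L)^{-1}Lg$. By \eqref{expand},
\[
w\coloneqq s^2(s+L)^{-1}\Phi^\delta=s\Phi^\delta+v-g .
\]
By (A2), $Q(\Phi^\delta,\overline{\Phi^\delta})=0$. By \eqref{goh}, $Q(\Phi^\delta,\overline g)$ is real. Since $2\re s=1$,
\begin{equation}\label{form}
Q(w,\overline w)=-Q(\Phi^\delta,\overline g)+2\re\Bigl(\frac s{\overline s}\,Q(\Phi^\delta,\overline{sv})\Bigr)+Q(v-g,\overline{v-g}).
\end{equation}

Consider any sequence $\delta\to0$, with $s\in\ell$ and $\Phi$ in the unit sphere of $\cF$ depending on $\delta$. Passing to a subsequence, assume that $\alpha$, $s$, and $\Phi$ converge, the limit of $s$ lying in $\overline\ell$. We keep the same letters for the limits, and put $e_i\coloneqq\Phi(x_i)$. We have
\[
g=B(\widetilde b^{\,\delta},\Phi^\delta)+\delta^2(A\Phi+B(b,\Phi))^\delta=\sum_j(\p_{e_i}Y^l)(\cdot-p^j)+\rho,
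\]
where $\rho\in\cD(\Omega_\delta)$ and $|\rho|_H+|\curl\rho|_{W^{1,2}}\to0$. Thus $|L\rho|_H\to0$, and
\[
g\rightsquigarrow(\p_{e_i}Y^l)_j\ \text{ in }V,\qquad Lg\rightsquigarrow(L_{Y^l}\p_{e_i}Y^l)_j=(\Pi\p_{e_i}f_{Y^l})_j\ \text{ in }H .
\]
Lemma~\ref{L:glue}(ii) gives the corresponding limits of $v$ in $V$ and of $sv$ in $H$. The fields $\Phi^\delta$ are uniformly bounded, and tend to $e_i$ locally uniformly around $p^j$. Also, $s/\overline s$ is continuous on $\overline\ell$. So we can pass to the limit in \eqref{form}. The limit is the sum, with weights $\theta_l(\xi_i^\alpha)$, of the same expressions for the cells $(Y^l,q^l)$, with $\Phi^\delta$ replaced by $e_i$.

Let us compute this expression for one cell $(Y,q)$, a constant vector $e$, $g=\p_eY$, and $v=v_e$. By continuity we may take $s$ finite. For $h\in H$ we have $Q(e,h)=\frac12(\p_eq,h)$. Differentiating the eigenvalue equation gives $(1+L_Y^*)\p_eq=2\Pi(S(q)g)$, that is,
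\[
Q(e,h)+Q(e,L_Yh)=Q(g,h),\qquad h\in\mathrm D(A).
\]
Since $s=1-\overline s$ and $\overline{sv}=L_Y\overline g-L_Y\overline v$, the choices $h=\overline v$ and $h=\overline g$ yield
\[
sQ(e,\overline v)=Q(g,\overline v)-Q(e,L_Y\overline g),\qquad Q(g,\overline g)-Q(e,\overline g)=Q(e,L_Y\overline g).
\]
The number $Q(e,L_Y\overline g)=-\frac12(q,\p_e\p_{\overline e}f_Y)$ is real. Therefore
\[
-Q(e,\overline g)+2\re\bigl(sQ(e,\overline v)\bigr)+Q(v-g,\overline{v-g})=-Q(e,L_Y\overline g)+Q(v,\overline v)=\sigma(s)[e].
\]

By Lemma~\ref{L:cluster}, the limit of \eqref{form} is at least $\gamma_*\sum_i|\Phi(x_i)|^2$. Since $\cF\subset\cG$, this is bounded below by a positive constant on the unit sphere of $\cF$. The sequence was arbitrary, so (A3) holds for every small $\delta$. This proves Theorem~\ref{T:target}.\qed

\section{Concluding remarks and potential developments}\label{S:concl}
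In a 2D torus, or in a convex polygon under Lions boundary conditions, every finite family satisfying Assumption~\ref{A:act} fails to stabilize some smooth steady flow, whatever control law is used.

\subsection{On what is not excluded}
The target and the force that maintains it are constructed after the actuators and the viscosity have been fixed. They satisfy exact constraints, and we do not claim that they are generic. The result gives no lower bound on the number of actuators designed for a given target. It also allows a controlled solution to reach the target after leaving its $\varepsilon$-neighborhood. What it shows is that the size of such an excursion cannot tend to zero with the initial error.

\subsection{On the regularity of the actuators}
Smoothness is used in \eqref{expand} and in Section~\ref{S:target} to reduce the behavior at high frequencies to finitely many constraints. The proof does not cover actuators whose vorticity is an indicator function, such as those in the simulations in \cite{RS}. It would be interesting to find the least regularity under which Main Corollary~\ref{MC} holds.

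\subsection{On other boundary conditions and the 3D equations}
Under Lions boundary conditions, the fields with smooth compactly supported vorticity form a class invariant under $A$ and $B$. Under no-slip conditions, the field $B(\Phi,\Phi')$ need not vanish on the boundary, and boundary layers enter the expansion \eqref{expand}. In three dimensions one would also need a substitute for the cells of Section~\ref{S:cells}. We leave both cases open.

\end{document}
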